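# Causal survival analysis at any length of follow-up using modified treatment policies with few overrides

Claude

*Autonomous unpublished manuscript*

## Abstract

A longitudinal modified treatment policy (LMTP) inspects the treatment that a patient is about to receive and may override it. Estimation theory for LMTPs treats the number of time points as fixed, and the usual bound on their weights is exponential in that number. We ask how hard it is to evaluate a policy that overrides at most $k$ decisions per patient, at times of its own choosing. We show that the difficulty is bounded independently of the number of time points, with no Markov or mixing assumption. The hardest such policy is a delay, which cancels the first $k$ orders to start treatment: its weights under a constant hazard dominate those of every other policy in convex order. For the cumulative incidence under competing risks, this gives the worst-case efficiency bound within a factor of two. With known treatment and censoring mechanisms, it gives the worst-case minimax risk within a universal constant, and a sharp logarithmic threshold for the number of overrides that a study can support. We also show that a doubly robust estimator is asymptotically normal however fast follow-up grows with the sample size.

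## 1 Introduction

In a longitudinal study, the natural value of treatment is the treatment a patient would receive at a given time if the intervention stopped just before it (Richardson and Robins, 2013; Young et al., 2014). Many useful policies leave this value alone almost all of the time. For example, Díaz, Hoffman and Hejazi (2022) study a one-day delay in the intubation of COVID-19 patients, with acute kidney injury as the outcome and death as a competing event. Their policy cancels a patient's first intubation order and leaves all other decisions to the physicians. Díaz et al. (2026) point out that such a policy must remember past natural values, and develop efficient estimators for policies with this kind of memory.

This theory holds for a fixed number $\tau$ of time points, and Díaz, Hoffman and Hejazi list large $\tau$ as a limitation of their approach. Two obstacles are known: (i) the weights involve products of $\tau$ density ratios, and (ii) in non-Markov models the efficiency bound itself can be exponential in $\tau$, also for LMTPs (Kallus and Uehara, 2020). Standard remedies assume Markov or mixing dynamics (Liu et al., 2018; Kallus and Uehara, 2020; Hu and Wager, 2021). Such assumptions are difficult to defend for hospital records.

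The intubation example suggests restricting the policy instead of the dynamics. Does a bound on the number of overrides remove the dependence on $\tau$, and which policy is then the hardest to evaluate? If the times of the overrides could be read from a patient's record, only $k$ density ratios would differ from one. However, a cancelled order leaves no trace in the record. One record can have on the order of $\tau^k$ explanations, and its weight is the sum over all of them. Even the one-day delay has weights that are unbounded as $\tau$ grows.

Here, we answer both questions. Theorem 1 bounds the probability that a policy with $k$ overrides can give to any event. The bound is free of $\tau$ and is attained by the delay. Theorem 2 turns it into matching minimax bounds, and Theorem 3 into efficient inference that is uniform in $\tau$.

Our argument is related to work on adversaries who tamper with a random sequence as it is revealed (Lichtenstein et al., 1989; Goldwasser et al., 2015; Etesami et al., 2019). That work shows how much such an adversary can always achieve, whereas we need the most it can ever achieve. From it we borrow the idea of tracking the conditional probability of a target event. The use of binomial tails as a potential goes back to Berlekamp (1964). Khosravi and Huo (2026) show that replacing the first few losses is the most damaging attack on a constant-bet test of a fair coin, a related extremal property for one statistic. The passage from weights to minimax risk follows Ma et al. (2021), who study a single decision. To our knowledge, the inequality in Theorem 1 and its consequences are new.

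## 2 Defining LMTP effects with a budget of overrides

At times $t=1,\dots,\tau$ we observe $(D_t,Y_t,L_t,A_t,C_t)$ on $n$ independent patients with law $P$. Here $D_t$ indicates that the competing event has occurred, and $Y_t$ indicates that the event of interest has not. The covariates $L_t$ are arbitrary, the treatment $A_t$ lies in a finite set $\mathcal A$, and $C_t$ indicates that the patient remains under follow-up. The history $H_t$ contains everything recorded before $A_t$. The outcome is $Y=Y_{\tau+1}$, which stays equal to one after a competing event, and $H_{\tau+1}$ is the complete record.

Let $g_t(a\mid h_t)$ denote the treatment mechanism and $\lambda_t=\lambda_t(A_t,H_t)$ the censoring hazard. After either event or after censoring, treatment is constant, policies leave it unchanged, and $\lambda_t=0$. The censoring weight is $K_t=C_t/\prod_{j\le t}(1-\lambda_j)$, with $K_0=1$. Bars denote sequences, and $\bar s_{t-1}b$ is the sequence $\bar s_{t-1}$ followed by $b$.

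A policy is a family of known probabilities $\pi_t(a\mid \bar s_t,h_t)$ of assigning $a$, given the natural values $\bar s_t$ and the history $h_t$ of covariates and assigned treatments. It defines a law $Q$ as follows. At time $t$:

1. Draw the natural value $S_t$ from $g_t(\cdot\mid H_t)$.
2. Draw the assigned value $A_t$ from $\pi_t(\cdot\mid\bar S_t,H_t)$.
3. Set $C_t=1$, and draw $H_{t+1}$ from its conditional law under $P$ given $(C_t=1,A_t,H_t)$.

The baseline $H_1$ has the same law as under $P$. We write $O_t=\mathbb 1\{A_t\ne S_t\}$ for an *override* and $N=\sum_tO_t$ for their number. The law obtained when there are no overrides is $P^\circ$, with expectation $E^\circ$.

The overlap needed for an override is measured by
$$\rho_t(a)=\frac{\sum_{b\ne a}g_t(b\mid h_t)\,\pi_t(a\mid\bar s_{t-1}b,h_t)}{g_t(a\mid h_t)},$$
with $0/0=0$. This is the probability moved into $a$, relative to its natural probability. Fix an integer $k\ge0$, $p\in(0,1)$ and $c\in(0,1]$, and put $\rho=p/(1-p)$.

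**Condition 1 (Budget).** The policy makes no further override once the natural and assigned sequences differ in $k$ places.

**Condition 2 (Overlap at overrides).** $\rho_t(a)\le\rho$ for all $t$, $a$, $\bar s_{t-1}$ and $h_t$.

**Condition 3 (Follow-up).** $\prod_{j\le t}(1-\lambda_j)\ge c$ for all $t$ and all histories.

Condition 2 holds if every value that the policy may substitute has natural probability at least $1-p$. Other values may be arbitrarily rare.

**Example 1 (Delay).** Let $A_t$ indicate an absorbing treatment. The *$k$-fold delay* replaces the first $k$ natural orders to start treatment by $0$. Condition 2 holds if the hazard of starting treatment is at most $p$.

A special case will be important. In the *constant-hazard model*, this hazard equals $p$, there are no covariates, and no events occur before $\tau+1$. Censoring occurs only at $t=1$, with probability $1-c$. We write $M$ for the number of untreated periods before treatment starts.

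**Example 2 (Limited review of orders).** A pharmacist sees each dose as it is ordered and may change at most $k$ of them. The choice may depend in any way on the record and on earlier orders.

**Example 3 (Risk-ratio intervention).** Each order to start an absorbing treatment is cancelled independently with probability $1-\delta$ (cf. Wen et al., 2021). Condition 1 fails, but $Q(N>k)\le(1-\delta)^{k+1}$. Section 3.3 covers this case.

### 2.1 Identification and weights

Suppose that the data follow a non-parametric structural equation model in which, given $H_t$, the errors generating $(A_t,C_t)$ are independent of the errors generating all later variables. Under Conditions 2 and 3, the counterfactual cumulative incidence is then $1-\theta$, where
$$\theta=E_Q Y.$$
This is Theorem 1 of Díaz et al. (2026), with $(A_t,C_t)$ as the treatment and any randomizer as a covariate. We use the structural assumptions only to interpret $\theta$.

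For an observed record and a candidate sequence of natural values $\bar s_t$, define
$$r_t(\bar s_t)=\pi_t(A_t\mid\bar s_t,H_t)\frac{g_t(s_t\mid H_t)}{g_t(A_t\mid H_t)},\qquad u_t(\bar s_t)=\prod_{j\le t}r_j(\bar s_j),\qquad W_t=\sum_{\bar s_t}u_t(\bar s_t).$$
Put $u_0=W_0=1$ and $W=W_\tau$. Multiplying out the conditional laws gives, for $f\ge0$,
$$E\Big[K_t\sum_{\bar s_t}u_t(\bar s_t)f(\bar s_t,H_{t+1},A_{t+1})\Big]=E_Q f(\bar S_t,H_{t+1},S_{t+1}).\tag{1}$$
If $f$ depends only on $(\bar s_t,A_t,H_t)$, then $K_t$ may be replaced by $K_{t-1}$. In particular, $W_t$ is a $P^\circ$-martingale, and $W$ is the density of the complete record under $Q$ with respect to $P^\circ$.

## 3 The delay is the least favorable policy

### 3.1 A sharp inequality

Let $F_k:[0,1]\to[0,1]$ be the continuous function with $F_k(0)=0$ that interpolates linearly between the values
$$F_k\{(1-p)^m\}=\Pr\{\mathrm{Bin}(m,p)\le k\},\qquad m=0,1,2,\dots$$
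Let
$$W_k^*=\rho^k\binom Mk,\qquad\text{where }\Pr(M=m)=p(1-p)^m.$$

**Theorem 1 (Extremality of the delay).** *Assume Conditions 1 and 2. For every $\tau$ and every covariate process, the following hold.*

*(i) $E_Qf\le F_k(E^\circ f)$ for every function $f$ of the complete record with values in $[0,1]$.*

*(ii) $E^\circ\psi(W)\le E\psi(W_k^*)$ for every continuous convex $\psi$ on $[0,\infty)$. In particular,*
$$E^\circ W^2\le B_k:=\sum_{j=0}^k\binom kj^2(1-p)^{-j}.$$

*(iii) For the $k$-fold delay in the constant-hazard model, equality holds in (i) for $f=\mathbb 1\{M\ge m\}$ with $m\le\tau$. Equality holds in (ii) in the limit $\tau\to\infty$.*

One policy is therefore the worst case simultaneously for all moments of the weights of order at least one, and for all divergences of the form $E^\circ\psi(W)$. For one override, $B_1=2+\rho$.

Refining the time grid does no harm to the policies of Example 1, because the hazard per period decreases. As $p\to0$,
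$$B_k\to\binom{2k}{k},\qquad F_k(u)\to u\sum_{j=0}^k\frac{\{\log(1/u)\}^j}{j!}.$$

**Remark 1 (The policy must not see the future).** Let the treatments be $\tau=2^j-1$ fair coin flips. A rule that sees the whole natural sequence can reach a word of the perfect Hamming code by changing at most one flip. Its weight is $\tau+1$ times the indicator of the code, so that $E^\circ W^2=\tau+1$. For any LMTP with one override, Theorem 1 gives $E^\circ W^2\le3$. Counting overrides is thus not enough to prove the theorem.

**Remark 2 (Continuous treatments).** The proof of (i) and (ii) does not use that $\mathcal A$ is finite. It applies to continuous and multivariate treatments if Condition 2 is read as saying that the measure moved by overrides is at most $\rho\,g_t(\cdot\mid h_t)$.

### 3.2 Minimax risk

Let $\nu=nc\ge1$, let $x$ be the left derivative of $F_k$ at $1/\nu$, and define
$$R_k(\nu)=F_k(1/\nu)^2+\frac1\nu\int_{1/\nu}^1F_k'(u)^2\,du .$$
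When $g$ and $\lambda$ are known, consider the truncated weighting estimator
$$\tilde\theta=\frac12+\frac1n\sum_{i=1}^nK_{\tau,i}\min(W_i,x)\Big(Y_i-\frac12\Big).$$

**Theorem 2 (Worst-case minimax risk).**

*(i) Under Conditions 1–3, for every $\tau$,*
$$E(\tilde\theta-\theta)^2\le \frac{R_k(nc)}4\le\frac{B_k}{4nc}.$$

*(ii) Consider the $k$-fold delay in the constant-hazard model, with $\tau$ sufficiently large. There are two outcome laws such that every estimator has mean squared error at least $R_k(nc)/220$ under one of them.*

*(iii) Fix $p$ and $c$, and let $k=k_n$. Then $R_{k_n}(nc)\to0$ if and only if*
$$\frac{1}{\sqrt{\log n}}\left(\frac{p\log n}{\log\{1/(1-p)\}}-k_n\right)\to\infty .$$

Parts (i) and (ii) hold for all $n$, $k$, $p$ and $c$ with $nc\ge1$. Part (iii) gives the exact number of overrides for which consistent estimation can be guaranteed at every length of follow-up. For small $p$ it is about $\log n$.

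### 3.3 Random budgets and weak overlap

Stopping a policy after $k$ overrides changes $\theta$ by at most $Q(N>k)$. Under Conditions 2 and 3 alone, the estimator $\tilde\theta$ for the stopped policy therefore has root mean squared error at most
$$\{B_k/(4nc)\}^{1/2}+Q(N>k).$$
We have $B_k\le\{1+(1-p)^{-1/2}\}^{2k}$. In Example 3, taking $k$ to be a small multiple of $\log n$ thus gives a polynomial rate that is uniform in $\tau$.

Condition 2 can be doubtful for a salvage therapy such as intubation. The next result replaces both Conditions 1 and 2 by a moment condition. We have not optimized its constants.

**Proposition 1 (A bound without uniform budget or overlap).** *If every $\rho_t(a)$ is finite, then*
$$E^\circ W^2\le8\Big(E_Q\prod_{t:\,O_t=1}64\{1+\rho_t(A_t)\}^{9/4}\Big)^{1/2}.$$

## 4 Efficient estimation at any length of follow-up

We now let $g$ and $\lambda$ be unknown. Set $v_{\tau+1}=Y$, and for $t=\tau,\dots,1$ define
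$$q_t(\bar s_t,a,h_t)=E\{v_{t+1}(\bar s_tA_{t+1},H_{t+1})\mid C_t=1,A_t=a,H_t=h_t\},$$
$$v_t(\bar s_t,h_t)=\sum_a\pi_t(a\mid\bar s_t,h_t)\,q_t(\bar s_t,a,h_t).$$
The regression $q_t$ equals zero after the event of interest and one after the competing event. Define
$$\varphi=v_1(A_1,H_1)+\sum_{t=1}^\tau K_t\sum_{\bar s_t}u_t(\bar s_t)\big\{v_{t+1}(\bar s_tA_{t+1},H_{t+1})-q_t(\bar s_t,A_t,H_t)\big\}.$$
Then $\varphi-\theta$ is the non-parametric efficient influence function. This is Corollary 1 of Díaz et al. (2026), with any randomizer averaged out. The efficiency bound is $\sigma^2=\operatorname{var}\varphi$.

The estimator is the usual cross-fitted one.

*Step 1.* Split the sample into a fixed number of folds of approximately equal size.

*Step 2.* For each fold, obtain $\hat g$, $\hat\lambda$ and $\hat q$ from the remaining data by any method. Substitute them into the formulas for $r_t$, $K_t$, $v_t$ and $\varphi$, to obtain $\hat r_t$, $\hat K_t$, $\hat v_t$ and $\hat\varphi$.

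*Step 3.* Let $\hat\theta$ and $\hat\sigma^2$ be the sample mean and variance of the cross-fitted values $\hat\varphi_i$.

**Condition 4 (Bounded estimates).** For a constant $\Gamma\ge1$, we have $0\le\hat q_t\le1$, $\hat r_t\le\Gamma r_t$, $\hat\lambda_t\le\Gamma\lambda_t$ and $\prod_{j\le t}(1-\hat\lambda_j)\ge1/\Gamma$.

With the estimates held fixed and all functions evaluated along the path of $Q$, define
$$e_{g,t}^2=E_Q\big[O_t(\hat r_t/r_t-1)^2+\lambda_t(\hat\lambda_t/\lambda_t-1)^2\big],\qquad e_{q,t}^2=E_Q\big[(O_t+\lambda_t)(\hat q_t-q_t)^2\big].$$
Put $e_g^2=\sum_te_{g,t}^2$ and $e_q^2=\sum_te_{q,t}^2$. Errors count only where an override or censoring can occur, and
$$\sum_t(O_t+\lambda_t)\le k+\log(1/c).\tag{2}$$
Thus $e_g$ and $e_q$ behave as average errors and do not accumulate with $\tau$. We write $\lesssim$ for inequality up to a constant that depends only on $(k,p,c,\Gamma)$.

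**Theorem 3 (Efficiency and weak convergence, uniformly in $\tau$).** *Assume Conditions 1–3.*

*(i) $\sigma^2\le E^\circ W^2/(2c)\le B_k/(2c)$. The supremum of $\sigma^2$ over all $\tau$, laws and policies satisfying the conditions is at least $B_k/(4c)$.*

*(ii) For fixed estimates satisfying Condition 4,*
$$|E\hat\varphi-\theta|\lesssim\sum_{t}e_{g,t}e_{q,t},\qquad E(\hat\varphi-\varphi)^2\lesssim(e_g+e_q)^{2/3},\qquad E\hat\varphi^4+E\varphi^4\lesssim1 .$$

*(iii) Let $\tau$, $P$ and the policy vary arbitrarily with $n$, with $(k,p,c,\Gamma)$ fixed and Condition 4 holding in every fold. If $\sum_te_{g,t}e_{q,t}=o_P(1)$ in every fold, then $\hat\theta-\theta=o_P(1)$. If in every fold $\sum_te_{g,t}e_{q,t}=o_P(n^{-1/2})$ and $e_g+e_q=o_P(1)$, and if $\liminf\sigma>0$, then*
$$\hat\theta-\theta=\frac1n\sum_{i=1}^n(\varphi_i-\theta)+o_P(n^{-1/2}),\qquad\frac{\sqrt n(\hat\theta-\theta)}{\hat\sigma}\rightsquigarrow N(0,1).$$

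The bias vanishes if at each time either the mechanisms or the outcome regression are correct. For fixed $\tau$, this product structure is due to Díaz et al. (2023, 2026). The new content is that no constant depends on $\tau$, so that no relation between $\tau$ and $n$ is needed beyond the stated accuracy of the regressions.

## 5 Illustrative application

We return to the intubation study of Díaz, Hoffman and Hejazi (2022), which followed about 3,300 patients for 14 days. We do not analyze their data, and the values of $p$ below are hypothetical. Their treatment has three levels, and their policy replaces the first intubation order by non-invasive support. Condition 1 holds with $k=1$. Condition 2 holds if, at every history before intubation, a patient who receives any support is intubated with probability at most $p$.

The table shows $B_k$. For comparison, its last column shows the bound $(1-p)^{-14}$ on $E^\circ W^2$ obtained by multiplying the daily bounds on the density ratio.

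| $p$ | $B_1$ | $B_2$ | $B_3$ | $B_5$ | $(1-p)^{-14}$ |
|---|---|---|---|---|---|
| 0.2 | 2.25 | 7.56 | 28.3 | 448 | 22.7 |
| 0.5 | 3 | 13 | 63 | 1,683 | 16,384 |

If follow-up were extended to 28 or 90 days, the columns for $B_k$ would not change, while the last column would grow exponentially. That growth is real for the policy that cancels *every* order, whose weights have second moment $(1-p)^{-\tau}$ in the constant-hazard model.

At $p=0.5$, the efficiency bound for the one-day delay is at most $1.5/c$. This holds at every point of the cumulative incidence curve, for kidney injury and, on exchanging the roles of the events, for death. Apart from censoring, the quantity to watch in planning such a study is $k$. At $p=0.5$, each further cancellation multiplies the worst-case variance by roughly five.

## 6 Discussion

For policies that act on the natural value of treatment, a budget of overrides can take the place of assumptions on the dynamics. The worst case has a closed form, and it is attained by a policy that is already used in practice.

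Three limitations remain. First, the worst-case efficiency bound is determined only within a factor of two. Second, Theorem 3 assumes rates for the nuisance estimators. Attaining them as $\tau$ grows will require structure, such as a hazard model pooled over time. Third, on a fine grid Condition 2 accommodates policies that cancel a rare action, but it does not hold uniformly for policies that force one at a specified instant. A delay followed by mandatory initiation is of the second kind, and needs a separate analysis as the grid is refined.

## Appendix A. Auxiliary results

Set $F_{-1}=0$.

**Lemma 1.** *For $j\ge0$, $F_j$ is concave and non-decreasing, $F_{j-1}\le F_j$, and $F_0(u)=u$. If $U$ is uniform on $(0,1)$, then $F_j'(U)$ has the law of $W_j^*$. Moreover,*
$$F_j(u)+\rho F_{j-1}(u)=(1+\rho)F_j\{u/(1+\rho)\},\qquad u\in[0,1].\tag{3}$$

*Proof.* The interval between $(1-p)^{m+1}$ and $(1-p)^m$ has length $p(1-p)^m$. Across it, $F_j$ increases by $p\Pr\{\mathrm{Bin}(m,p)=j\}$, so its slope is $\rho^j\binom mj$. This slope is non-negative and non-decreasing in $m$, which gives monotonicity, concavity and the law of $F_j'(U)$. The inequality $F_{j-1}\le F_j$ and the formula for $F_0$ hold at the nodes, and hence everywhere.

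Since $1/(1+\rho)=1-p$, equation (3) at $u=(1-p)^m$ reads
$$(1-p)\Pr\{\mathrm{Bin}(m,p)\le j\}+p\Pr\{\mathrm{Bin}(m,p)\le j-1\}=\Pr\{\mathrm{Bin}(m+1,p)\le j\},$$
which is Pascal's rule. Both sides of (3) are linear between the nodes and vanish at zero. ∎

**Lemma 2 (One decision).** *Let $g$ be a probability distribution on $\mathcal A$. Let $\kappa(a)\in[0,1]$ and $\eta(a)\in[0,\rho]$ satisfy $\sum_ag(a)\{\kappa(a)+\eta(a)\}=1$. For $x:\mathcal A\to[0,1]$ with mean $\bar x=\sum_ag(a)x(a)$, and $j\ge0$,*
$$\sum_ag(a)\big[\kappa(a)F_j\{x(a)\}+\eta(a)F_{j-1}\{x(a)\}\big]\le F_j(\bar x).$$

*Proof.* If $\bar x=0$, both sides vanish. Otherwise choose a line $\alpha+\beta u\ge F_j(u)$, with $\beta\ge0$, that touches $F_j$ at $\bar x$. We claim that for all $u\in[0,1]$, $\kappa\in[0,1]$ and $\eta\in[0,\rho]$,
$$\kappa\{F_j(u)-\alpha\}+\eta\{F_{j-1}(u)-\alpha\}\le\beta u.\tag{4}$$
The left side is at most $\{F_j(u)-\alpha\}_++\rho\{F_{j-1}(u)-\alpha\}_+$. Since $F_{j-1}\le F_j$, this equals $0$, or $F_j(u)-\alpha$, or
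$$F_j(u)+\rho F_{j-1}(u)-(1+\rho)\alpha=(1+\rho)\big[F_j\{u/(1+\rho)\}-\alpha\big],$$
where we used (3). Each of the three is at most $\beta u$, which proves (4).

Put $u=x(a)$ in (4) and average over $g$. The sum in the lemma is then at most $\alpha+\beta\bar x=F_j(\bar x)$. ∎

## Appendix B. Extremality of the delay (Theorem 1 and Proposition 1)

*Proof of Theorem 1.* (i) Let $x_t(h_t)=E^\circ(f\mid H_t=h_t)$ and $x_t(a,h_t)=E^\circ(f\mid A_t=a,H_t=h_t)$, both defined by integrating the conditional laws. Let $N_t=O_1+\dots+O_t$, with $N_0=0$.

Condition on $(\bar S_{t-1},H_t)$ under $Q$. The value $a$ is assigned without an override with probability $g_t(a\mid H_t)\kappa(a)$, where $\kappa(a)=\pi_t(a\mid\bar S_{t-1}a,H_t)$. It is assigned by an override with probability $g_t(a\mid H_t)\rho_t(a)$. Lemma 2 with $j=k-N_{t-1}\ge0$ gives
$$E_QF_{k-N_t}\{x_t(A_t,H_t)\}\le E_QF_{k-N_{t-1}}\{x_t(H_t)\}.$$
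Given $(\bar S_t,A_t,H_t)$, the history $H_{t+1}$ has the same conditional law under $Q$ as under $P^\circ$. By Jensen's inequality,
$$E_QF_{k-N_t}\{x_{t+1}(H_{t+1})\}\le E_QF_{k-N_t}\{x_t(A_t,H_t)\}.$$
Chain these inequalities over $t$. Since $x_{\tau+1}=f$ and $F_{k-N}(f)\ge F_0(f)=f$, we obtain
$$E_Qf\le E_QF_{k-N}(f)\le E^\circ F_k\{x_1(H_1)\}\le F_k(E^\circ f).$$

(ii) For $y\ge0$, part (i) and Lemma 1 give
$$E^\circ(W-y)_+=Q(W>y)-yP^\circ(W>y)\le\sup_u\{F_k(u)-yu\}=E(W_k^*-y)_+.\tag{5}$$
Both $W$ and $W_k^*$ have mean one, so (5) is equivalent to the convex order (Shaked and Shanthikumar, 2007, Theorem 3.A.1). Euler's transformation of the hypergeometric series gives
$$\sum_m\binom mk^2z^m=\frac{z^k}{(1-z)^{2k+1}}\sum_{j=0}^k\binom kj^2z^j .$$
At $z=1-p$, this yields $E(W_k^*)^2=B_k$.

(iii) Under the delay, $M\ge m$ if and only if at most $k$ orders occur in the first $m$ periods. Hence $Q(M\ge m)=\Pr\{\mathrm{Bin}(m,p)\le k\}$, while $P^\circ(M\ge m)=(1-p)^m$. This gives equality in (i). It also shows that $W=E\{W_k^*\mid\min(M,\tau)\}$, which converges to $W_k^*$ almost surely and in $L^1$. Fatou's lemma and part (ii) give $E^\circ\psi(W)\to E\psi(W_k^*)$. ∎

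*Proof of Proposition 1.* For $\eta>0$, let $z(\eta)=\{(1+\eta)^{1/4}-1\}/\eta$, and put $z(0)=1/4$. Then
$$\tfrac14(1+\eta)^{-3/4}\le z(\eta)\le1.$$
Let $\alpha+\beta u$ be a tangent line to $u^{3/4}$. For $\kappa\in[0,1]$ and $\eta\ge0$, we claim that
$$\kappa(u^{3/4}-\alpha)+\eta\{z(\eta)u^{3/4}-\alpha\}\le\beta u.$$
If $u^{3/4}\le\alpha$, the left side is non-positive. Otherwise it is largest at $\kappa=1$, where it equals $(1+\eta)[\{u/(1+\eta)\}^{3/4}-\alpha]\le\beta u$.

Use this inequality in place of (4), and repeat the proof of Theorem 1(i) for the process $x_t^{3/4}\prod_{j\le t}z\{\rho_j(A_j)\}^{O_j}$. With $Z=\prod_tz\{\rho_t(A_t)\}^{O_t}$, we obtain $E_Q(Z\mathbb 1_G)\le P^\circ(G)^{3/4}$ for every event $G$ determined by the record.

Let $\Lambda$ be the expectation in the statement, so that $E_QZ^{-3}\le\Lambda$. Hölder's inequality gives $Q(G)\le\Lambda^{1/4}P^\circ(G)^{9/16}$. For $G=\{W>y\}$ we have $yP^\circ(G)\le Q(G)$, and so
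$$P^\circ(W>y)\le\min\{1,(\Lambda^{1/4}/y)^{16/7}\}.$$
Integrating against $2y\,dy$ gives $E^\circ W^2\le8\Lambda^{1/2}$. ∎

## Appendix C. Minimax risk (Theorem 2)

Put $a=F_k(1/\nu)$, $b=x/\nu$ and $I=\int_{1/\nu}^1(F_k')^2$, so that $R_k(\nu)=a^2+I/\nu$. By concavity, $b\le a$. Also $F_k'\ge x$ on $(0,1/\nu)$ and $F_k'\le x$ on $(1/\nu,1)$.

(i) We have $\theta=\frac12+E^\circ\{W(Y-\frac12)\}$. By (5), the absolute bias of $\tilde\theta$ is at most $\frac12E(W_k^*-x)_+=\frac12(a-b)$.

Let $\psi(w)=w^2$ for $w\le x$ and $\psi(w)=2xw-x^2$ for $w>x$. This function is convex and dominates $\min(w,x)^2$. Since $K_\tau\le1/c$, Theorem 1(ii) gives
$$\operatorname{var}\tilde\theta\le\frac{E^\circ\psi(W)}{4\nu}\le\frac{E\psi(W_k^*)}{4\nu}=\frac{2ab-b^2+I/\nu}{4}.$$
Adding the squared bias gives $R_k(\nu)/4$. By the Cauchy–Schwarz inequality, $a^2\le\nu^{-1}\int_0^{1/\nu}(F_k')^2$, so $R_k(\nu)\le B_k/\nu$.

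(ii) Take $U$ uniform, and set $M=m$ when $(1-p)^{m+1}<U\le(1-p)^m$, so that $W_k^*=F_k'(U)$. Define
$$\tilde f=\begin{cases}\mathbb 1\{U\le1/\nu\}&\text{if }a^2\ge I/\nu,\\ F_k'(U)\,\mathbb 1\{U>1/\nu\}/\sqrt{\nu I}&\text{otherwise.}\end{cases}$$
In the second case, $\tilde f\le1$ because $x\le\nu a<\sqrt{\nu I}$. In both cases,
$$E\tilde f^2=1/\nu,\qquad E(W_k^*\tilde f)=\max\{a,\sqrt{I/\nu}\}\ge\sqrt{R_k(\nu)/2}.$$
Let $f=E(\tilde f\mid M)\mathbb 1\{M<\tau\}$. This is a function of the treatment record with values in $[0,1]$ and $E^\circ f^2\le1/\nu$. As $\tau\to\infty$, $E^\circ(Wf)\to E(W_k^*\tilde f)$.

Let $Y$ be Bernoulli with mean $\frac12\pm\frac f4$ given the record. The two values of $\theta$ differ by $\Delta=E^\circ(Wf)/2$. The Kullback–Leibler divergence between the two Bernoulli laws is
$$\frac f2\log\frac{1+f/2}{1-f/2}\le f^2.$$
The outcome is observed with probability $c$, so the divergence between the two samples is at most $ncE^\circ f^2\le1$. Pinsker's inequality bounds their total variation distance by $2^{-1/2}$.

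By Le Cam's two-point bound (Tsybakov, 2009, Chapter 2), one of the two mean squared errors is at least $\Delta^2(1-2^{-1/2})/8$. The limit of this quantity is at least $R_k(\nu)(1-2^{-1/2})/64$, which exceeds $R_k(\nu)/220$.

(iii) Since $I\le x\int_{1/\nu}^1F_k'\le x$, we have $a^2\le R_k(\nu)\le2a$. Thus $R_k(\nu)\to0$ if and only if $a\to0$. Put $m=\log\nu/\log\{1/(1-p)\}$. Then $a$ lies between $\Pr\{\mathrm{Bin}(\lceil m\rceil,p)\le k\}$ and $\Pr\{\mathrm{Bin}(\lfloor m\rfloor,p)\le k\}$. By the central limit theorem, these tend to zero if and only if $(pm-k)/\sqrt m\to\infty$. This is the stated condition. ∎

## Appendix D. Efficiency and weak convergence (Theorem 3)

Under $Q$, write $v_t=v_t(\bar S_t,H_t)$, $q_t=q_t(\bar S_t,A_t,H_t)$ and $\mathcal G_t=\sigma(\bar S_t,A_t,H_t)$, with $\mathcal G_0$ trivial. The sequence $\theta,v_1,q_1,v_2,\dots,q_\tau,Y$ is the martingale of conditional expectations of $Y$.

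### D.1 The efficiency bound

Let $\Delta_0=v_1-\theta$ and $\Delta_t=v_{t+1}-q_t$. Under $P$, the summands of $\varphi-\theta$ are martingale differences. Apply the Cauchy–Schwarz inequality to each sum over $\bar s_t$, and then use $K_t\le1/c$ and (1). This gives
$$\sigma^2\le\frac1c\sum_{t=0}^\tau E_Q(W_t\Delta_t^2).$$
Let $\widetilde W_t=\max_{0\le j\le t}W_j$ and $\widetilde W_{-1}=0$. We have
$$E_Q\Big(\sum_{j\ge t}\Delta_j^2\;\Big|\;\mathcal G_t\Big)\le\operatorname{var}_Q(Y\mid\mathcal G_t)\le\frac14.$$
Summation by parts therefore yields
$$\sum_tE_Q(W_t\Delta_t^2)\le\sum_tE_Q\Big[(\widetilde W_t-\widetilde W_{t-1})\sum_{j\ge t}\Delta_j^2\Big]\le\frac14E_Q\widetilde W_\tau .$$
By the Cauchy–Schwarz inequality and Doob's inequality, $E_Q\widetilde W_\tau=E^\circ(W\widetilde W_\tau)\le2E^\circ W^2$. This and Theorem 1(ii) prove the upper bound.

For the lower bound, take the delay in the constant-hazard model and let $Y$ be an independent fair coin. Then $\varphi-\theta=K_\tau W(Y-\frac12)$, and $\sigma^2=E^\circ W^2/(4c)\to B_k/(4c)$.

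### D.2 The bias

Along the path of $Q$, let
$$\zeta_t=\frac{\hat r_t(1-\lambda_t)}{r_t(1-\hat\lambda_t)},\qquad\xi_t=\prod_{j\le t}\zeta_j,\qquad\delta_t=O_t|\hat r_t/r_t-1|+|\hat\lambda_t-\lambda_t|,$$
with $\xi_0=1$. When there is no override, $\hat r_t=r_t$. Conditions 1 and 4 therefore give
$$\xi_t\le\Gamma^{k+1},\qquad|\zeta_t-1|\le\Gamma\delta_t,\qquad|\xi_t-1|\le\Gamma^{k+2}\sum_{j\le t}\delta_j.\tag{6}$$
By (1),
$$E\hat\varphi=E_Q\Big\{\hat v_1+\sum_t\xi_t(\hat v_{t+1}-\hat q_t)\Big\}.$$
The same expression with $v$ and $q$ in place of $\hat v$ and $\hat q$ equals $\theta$, because $\xi_t$ is $\mathcal G_t$-measurable. Subtract the two, and use $\hat v_t-v_t=E_Q(\hat q_t-q_t\mid\bar S_t,H_t)$. We obtain
$$E\hat\varphi-\theta=\sum_tE_Q\{\xi_{t-1}(1-\zeta_t)(\hat q_t-q_t)\}.$$
The Cauchy–Schwarz inequality gives $E_Q(\delta_t|\hat q_t-q_t|)\le e_{g,t}e_{q,t}$. With (6), this proves the bias bound.

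### D.3 An envelope free of $\tau$

We regroup $\varphi$ by $q_t$ and use two facts. First, $r_t(\bar s_{t-1}A_t)=\pi_t(A_t\mid\bar s_{t-1}A_t,H_t)$, so that the terms without an override at $t$ cancel. Second, $K_{t-1}-K_t=K_{t-1}(1-C_t)-K_t\lambda_t$. The result is
$$\varphi=K_\tau WY+\sum_t(T_{1t}-T_{2t}+T_{3t}-T_{4t}),\tag{7}$$
where
$$\begin{aligned}
T_{1t}&=K_{t-1}\sum_{\bar s_{t-1}}u_{t-1}(\bar s_{t-1})\sum_{a\ne A_t}\pi_t(a\mid\bar s_{t-1}A_t,H_t)\,q_t(\bar s_{t-1}A_t,a,H_t),\\
T_{2t}&=K_{t-1}\sum_{\bar s_t:\,s_t\ne A_t}u_t(\bar s_t)\,q_t(\bar s_t,A_t,H_t),\\
T_{3t}&=K_{t-1}(1-C_t)\sum_{\bar s_t}u_t(\bar s_t)\,q_t(\bar s_t,A_t,H_t),\\
T_{4t}&=K_t\lambda_t\sum_{\bar s_t}u_t(\bar s_t)\,q_t(\bar s_t,A_t,H_t).
\end{aligned}$$
If $q_t$ is replaced by any $f_t\ge0$, then (1) gives
$$ET_{1t}=ET_{2t}=E_Q(O_tf_t),\qquad ET_{3t}=ET_{4t}=E_Q(\lambda_tf_t).\tag{8}$$

Let $T$ be the sum of the absolute coefficients of $Y$ and of the values of $q_t$ in (7), so that $|\varphi|\le T$. We show that $ET^4\lesssim1$.

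Let $J_{1t}$ and $J_{2t}$ be the sums in $T_{1t}$ and $T_{2t}$, with $q_t$ replaced by one and the factor $K_{t-1}$ removed. Then $W_t-W_{t-1}=J_{2t}-J_{1t}$. With $Z=1+\sum_tJ_{2t}$, it follows that $W_t\le Z$ for all $t$ and $\sum_tJ_{1t}\le Z$. Moreover,
$$\sum_t\{K_{t-1}(1-C_t)+K_t\lambda_t\}\le\{1+\log(1/c)\}/c.$$
Hence $T\lesssim Z$.

Let $W^{[j]}$ be the weight of the policy stopped after $j$ overrides. Consider a sequence $\bar s_t$ whose $j$-th difference from $\bar A_t$ occurs at $t$, and extend it by $s_l=A_l$ for $l>t$. The extension contributes exactly $u_t(\bar s_t)$ to $W^{[j]}$, and distinct pairs $(t,\bar s_t)$ give distinct extensions. Therefore
$$Z\le1+\sum_{j=1}^kW^{[j]}.$$
Apply Theorem 1(ii) to the stopped policy, regarding $C_t$ as a covariate that is not intervened upon. This gives $E(W^{[j]})^4\le E(W_j^*)^4<\infty$, and so $ET^4\lesssim1$.

### D.4 Stability and weak convergence

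The decomposition (7) also holds for $\hat\varphi$. Its coefficients are those of $\varphi$ multiplied by the following factors:

- $\xi_\tau$ in the first term;
- $\xi_{t-1}$ in $T_{1t}$;
- $\xi_{t-1}\hat r_t/r_t$ in $T_{2t}$ and $T_{3t}$;
- $\xi_t\hat\lambda_t/\lambda_t$ in $T_{4t}$.

All these factors are at most $\Gamma^{k+2}$. Thus $|\hat\varphi|\lesssim T$, which proves the fourth-moment bound.

By (6), each factor differs from one by $\lesssim\sum_{j\le t}\delta_j$, with an additional term $|\hat\lambda_t/\lambda_t-1|$ in $T_{4t}$. Since $\lambda_t|\hat\lambda_t/\lambda_t-1|\le\delta_t$, equations (1), (8) and (2) give
$$E|\hat\varphi-\varphi|\lesssim E_Q\sum_t\big\{(O_t+\lambda_t)|\hat q_t-q_t|+\delta_t\big\}\lesssim e_q+e_g .$$
The last step uses the Cauchy–Schwarz inequality and (2). Hölder's inequality now gives
$$E(\hat\varphi-\varphi)^2\le\big(E|\hat\varphi-\varphi|\big)^{2/3}\big\{E(\hat\varphi-\varphi)^4\big\}^{1/3}\lesssim(e_g+e_q)^{2/3}.$$
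This completes the proof of (ii).

For (iii), condition on the training data of a fold. The fold average of $\hat\varphi-\varphi$ has conditional mean $\lesssim\sum_te_{g,t}e_{q,t}$ in absolute value. Its conditional variance is of order $n^{-1}E(\hat\varphi-\varphi)^2$, which is always $O(n^{-1})$, and is $o_P(n^{-1})$ when $e_g+e_q=o_P(1)$. Chebyshev's inequality gives consistency and the linear expansion.

The bound on $E\varphi^4$ and $\liminf\sigma>0$ verify Lyapunov's condition for the triangular array $\varphi_i$. The fourth-moment bounds and $E(\hat\varphi-\varphi)^2=o_P(1)$ give $\hat\sigma^2-\sigma^2=o_P(1)$. Slutsky's lemma concludes the proof. ∎
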